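# The Critical Dilution of Multitasking Neural Networks at Extensive Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian network trained on patterns with a fraction $d$ of blank entries can recall several of them at once when the patterns are few. We determine when this ability survives an extensive load $K=\alpha N$. For noiseless patterns, the storage capacity is positive if and only if $d<2/3$. From $d=2/3$ on there is no retrieval state, stable or metastable, at any positive load and any temperature. For learning from $M$ examples of quality $r$, an explicit $d_*(M,r)$ replaces $2/3$. This holds for supervised learning with any even $M$, and for both supervised and unsupervised learning on low-entropy data-sets. The capacity vanishes as $(d_*-d)^4$. Close to the threshold and well below capacity, the network retrieves a number of archetypes proportional to $(d_*-d)^{-1}$, with asymptotically equal amplitudes, and we compute the constants. Replica symmetry is never assumed. The main tool is a property of the Parisi equation: the second derivative of its solution is always a mixture of centered Gaussians.

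## 1 Introduction

An associative memory that must recognize several objects in one scene needs room for all of them. In the Hopfield model a retrieved pattern occupies every neuron. In the multitasking network of [2], a fraction $d$ of each pattern is blank, and the neurons left free by one pattern recall others.

Agliari, Alessandrelli, Barra and Ricci-Tersenghi [1] turned this storage rule into a learning rule, where the network sees only $M$ noisy examples of each of $K$ archetypes. They took $K$ at most logarithmic in the number $N$ of neurons. They found hierarchical retrieval at mild dilution, retrieval with equal amplitudes at strong dilution, and learning thresholds that do not depend on a teacher. The extensive case was left open.

Multitasking at load $K=\alpha N$ has been studied by replica and cavity methods under extreme dilution, where a pattern has on average a bounded number of non-blank entries [3, 4]. Here we keep $d$ fixed, as in [1], and ask whether any retrieval survives. The answer changes sharply at a critical dilution $d_*$. Beyond it the signal spreads over so many archetypes that none is retrieved. Equal-amplitude retrieval appears just below $d_*$.

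For undiluted binary patterns, Newman [6] proved that the capacity is positive, and Bovier, Gayrard and Picco [7] described the Gibbs states at small load. Our lower bound follows their strategy. Amit, Gutfreund and Sompolinsky [5] observed, for finitely many patterns near the critical temperature, that the fourth cumulant of the entries decides between pure and mixed states. Our $d_*$ is the zero of that cumulant. The difficulty is to show that this local criterion governs every temperature, every load and every metastable retrieval state. A replica-symmetric study of other pattern laws is in [8].

The closest rigorous works concern the binary Hopfield model. Barra and Durante [9] proved that its pressure converges, and Ali, Boursier, Chen, Ho, Issa and Mourrat [10] identified the limit. From both we borrow the reduction to finitely many patterns in a Gaussian bulk. It is also shown in [10] that the Parisi functional is concave in the squared field, so that one retained pattern suffices. In our setting arbitrarily many patterns must be retained, and Theorem 3 extends that concavity to sign conditions on derivatives of all orders. We need no formula for the limiting pressure.

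Section 2 defines the networks and the notion of retrieval. Section 3 states the results (Sec. 3.1), studies the Parisi equation (Sec. 3.2), and proves the upper bounds (Sec. 3.3) and the results on retrieval (Sec. 3.4). Conclusions are in Section 4. Appendix A contains the estimates on the data-set, and Appendix B the remaining proofs.

## 2 Multitasking Hebbian networks at extensive load

### 2.1 Data-sets and cost functions

**Definition 1.** Let $K=\lfloor\alpha N\rfloor$ with $\alpha>0$, and let $d\in[0,1)$, $r\in(0,1]$, $M\ge1$. The archetype entries $\xi_i^\mu$ ($i\le N$, $\mu\le K$) are i.i.d., equal to $0$ with probability $d$ and to $\pm1$ with probability $(1-d)/2$ each. The examples are $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$ ($a\le M$), where the $\chi$'s are independent signs of mean $r$. We set
$$p=1-d,\qquad \rho=\frac{1-r^2}{Mr^2}.$$

As in [1], $\rho$ is called the data-set entropy. Plain storage is the case $r=1$.

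**Definition 2.** For each $(i,\mu)$ let $X_i^\mu=\xi_i^\mu Y_i^\mu/\sqrt p\in\mathbb R^D$. In the supervised ($D=1$) and unsupervised ($D=M$) protocols, $Y$ is respectively
$$Y^{\rm sup}=\frac{\chi^1+\dots+\chi^M}{Mr\sqrt{1+\rho}},\qquad Y^{\rm unsup}=\frac{(\chi^1,\dots,\chi^M)}{r\sqrt{M(1+\rho)}}.$$
For $\sigma\in\{\pm1\}^N$, the Mattis magnetizations, the empirical magnetizations and the cost function are
$$m_\mu=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad n_\mu=\frac1N\sum_iX_i^\mu\sigma_i,\qquad \mathcal H(\sigma)=-\frac N2\sum_{\mu=1}^K|n_\mu|^2.$$
The Gibbs measure at $\beta\in(0,\infty)$ is $\mathcal P\propto e^{-\beta\mathcal H}$.

These are the two cost functions of [1]. Put $e=1$ in the supervised case and $e=M^{-1/2}(1,\dots,1)$ in the unsupervised one. In both cases $e\cdot Y=Y^{\rm sup}$ and
$$\mathbb EY=\frac e{\sqrt{1+\rho}},\qquad \operatorname{Cov}Y=\frac{\rho\,I}{1+\rho},\qquad \Sigma:=\mathbb EXX^{\mathsf T}=\frac{ee^{\mathsf T}+\rho I}{1+\rho}\le I. \tag{1}$$
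We write $\phi(t)=\mathbb E\cos(t\cdot X)$ for the characteristic function of $X$, and $\langle\cdot\rangle$ for Gibbs averages. A property is *typical* if its probability under $\mathbb E\mathcal P$ tends to one as $N\to\infty$.

### 2.2 Stable and metastable retrieval

To rule out retrieval convincingly we need a broad definition of it.

**Definition 3.** A *probe* is an observable $u(\sigma)=N^{-1}\sum_iw_i\sigma_i\in\mathbb R^\ell$. Here $|w_i|\le1$, and $w_i$ is a fixed function of $(\xi_i^\mu,\chi_i^{\mu,a})_{\mu\le k,\,a\le M}$ for some fixed $k$.

- The network *retrieves at equilibrium* if, for some $\delta>0$,
$$\limsup_N\mathbb E\mathcal P\big(\max_\mu(|m_\mu|+|n_\mu|)\ge\delta\big)>0.$$
- It has a *retrieval well* if there are a probe $u$, a compact set $A\subset\mathbb R^\ell\setminus\{0\}$ and $\delta,c>0$ such that the probability of the event
$$\mathcal P\big(0<\operatorname{dist}(u,A)\le\delta\big)<e^{-cN}\,\mathcal P(u\in A) \tag{2}$$
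does not tend to zero.

The *capacity* $\alpha_c$ is the supremum of the loads $\alpha>0$ at which either property holds for some $\beta$. It is $0$ if there are no such loads.

**Remark 1.** Probes include the overlaps with archetypes, with examples, and with hierarchical or mixed states built from finitely many of them. An energy barrier of order $N$ between $A$ and its surrounding shell gives (2) at large $\beta$, because the entropy is at most $N\log2$. So zero-temperature retrieval in the sense of [6] is covered.

## 3 Extensive parallel learning: the statistical mechanical picture

### 3.1 The critical dilution and the thresholds for learning

Let $p_*=\frac13\mathbb E(Y^{\rm sup})^4\ge\frac13$ and $d_*=1-p_*$. Expanding the fourth moment gives
$$d_*(M,r)=\frac{2}{3(1+\rho)^2}\Big[1+\frac{\rho(\rho+4)}M-\frac{2\rho}{M^2}\Big]. \tag{3}$$
Throughout, $\varepsilon=d_*-d$. We call the training *regular* if at least one of the following holds:

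- it is supervised and $M$ is even;
- $\rho\le1/100$, with either protocol and any $M$.

Plain storage is regular, with $d_*=2/3$.

**Theorem 1.** *Fix $M$, $r$ and the protocol. There are $c,C,\varepsilon_0>0$ such that the following hold.*

*(a) If $d<d_*$, then $\alpha_c\ge c\,\varepsilon^4$. More precisely, for each $\beta\in(1,1+1/\rho)$ there is $c_\beta>0$ such that typically $\max_\mu|m_\mu|\ge c_\beta\varepsilon$ whenever $\alpha\le c_\beta\varepsilon^4$.*

*(b) If the training is regular, then $\alpha_c=0$ for all $d\ge d_*$, and $\alpha_c\le C\varepsilon^4$ for $0<\varepsilon\le\varepsilon_0$.*

*(c) For every training, $\alpha_c=0$ when $d\ge2/3$.*

Thus, under regular training, the capacity is positive exactly when $d<d_*$, and its critical exponent is $4$. By (3), in the big-data limit $M\to\infty$ at fixed $\rho$ the condition becomes $d(1+\rho)^2<2/3$. This gives a threshold for learning that involves no choice of confidence level.

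**Corollary 1.** *Fix $0<d<2/3$ and let*
$$M_\otimes=\frac{1-r^2}{r^2}\Big(\sqrt{\tfrac2{3d}}-1\Big)^{-1}.$$
*If $M>M_\otimes$, then $\alpha_c>0$. Under supervised training, if $r\to0$, $M$ is even and $M/M_\otimes$ tends to a limit in $(0,1)$, then eventually $\alpha_c=0$.*

We next describe what is retrieved near the threshold. Let $Z$ be a standard Gaussian. For $\beta>1$, let $\bar v>0$ solve $\beta\,\mathbb E\operatorname{sech}^2(\sqrt{\bar v}Z)=1$, and put
$$I_j=\int_0^\infty\frac{t^{j-1}e^{-\bar vt^2/2}}{\sinh(\pi t/2)}\,dt,\qquad s_*=\frac{45\,p_*\,I_4}{\big(15p_*^2-\mathbb E(Y^{\rm sup})^6\big)I_6}.$$

**Theorem 2.** *Fix a regular training and $\beta>1$. Then $0<s_*<\infty$. Suppose that $\varepsilon>0$ and that $\delta=\varepsilon+\sqrt\alpha/\varepsilon^2$ is small enough. Then a typical configuration has a set $\mathcal K$ of retrieved archetypes with*
$$|\mathcal K|=\frac{\bar v}{s_*\varepsilon}\big(1+O(\delta^{1/4})\big),\qquad \sum_{\mu\notin\mathcal K}m_\mu^2=O(\delta^{1/2}),$$
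$$m_\mu^2=\frac{p_*s_*\,\varepsilon}{\beta^2(1+\rho)}\big(1+O(\delta^{1/4})\big)\quad\text{for all }\mu\in\mathcal K.$$
*The implied constants depend only on $M$, $r$, $\beta$ and the protocol.*

### 3.2 The response of a neuron in a glassy environment

At extensive load the response $\tanh h$ of a neuron to a field $h$ is replaced by $\Phi'(h)$, where $\Phi$ solves a Parisi equation. For $m>0$ and $t\ge0$ define
$$\mathsf T_{m,t}\Phi(x)=\frac1m\log\mathbb Ee^{m\Phi(x+\sqrt tZ)},\qquad \mathsf T_{0,t}\Phi(x)=\mathbb E\Phi(x+\sqrt tZ).$$

**Theorem 3.** *Let $\Phi$ be obtained from $\log\cosh$ by finitely many of these operations. Then there is a finite positive measure $\nu$ on $[0,\infty)$ such that*
$$\Phi''(x)=\int e^{-\lambda x^2/2}\,\nu(d\lambda).$$
*In particular, $\Phi''$ is positive definite.*

*Proof.* Let $\mathsf D=-x^{-1}\partial_x$, which is $-\partial_s$ in the variable $s=x^2/2$. For even $f$ we have $\mathsf Df(x)=-\int_0^1f''(ux)\,du$. Hence $\mathsf D$ preserves the class of bounded smooth even functions with bounded derivatives.

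By Bernstein's theorem it suffices to show that $\mathsf D^n\Phi''\ge0$ for all $n\ge0$. This holds for $\log\cosh$, since
$$\operatorname{sech}^2x=\prod_{j\ge1}\Big(1+\frac{4x^2}{\pi^2(2j-1)^2}\Big)^{-2}$$
is a product of completely monotone functions of $s$.

Suppose that it holds for $\Phi_0$, and let $\Phi(t,\cdot)=\mathsf T_{m,t}\Phi_0$. Then $\partial_t\Phi=\frac12\Phi''+\frac m2\Phi'^2$. All spatial derivatives of positive order are bounded uniformly in $t$, being polynomials in tilted averages of derivatives of $\Phi_0$. Put
$$\varphi_n=\mathsf D^n\Phi'',\qquad g_n=\mathsf D^n(\Phi'/x)=\int_0^1u^{2n}\varphi_n(t,ux)\,du.$$
Differentiating the equation twice gives $\partial_t\varphi_0=\frac12\varphi_0''+m\varphi_0^2-m\,(x\Phi')\,\varphi_1$. We also have
$$\mathsf D(x\Phi')=-(g_0+\varphi_0),\qquad \mathsf D^n\partial_x^2=\Big(\partial_x^2+\frac{2n}x\partial_x\Big)\mathsf D^n.$$
The Leibniz rule therefore yields
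$$\partial_t\varphi_n=\tfrac12\varphi_n''+\Big(\frac nx+m\Phi'\Big)\varphi_n'+m\sum_{j=0}^n\binom nj\varphi_j\varphi_{n-j}+m\sum_{j=1}^n\binom nj(g_{j-1}+\varphi_{j-1})\varphi_{n-j+1}.$$

Regard $\varphi_n$ as a radial function on $\mathbb R^{2n+1}$. The derivative terms are then half the Laplacian plus a bounded drift. In the two sums, the terms containing $\varphi_n$ form a bounded multiple of $\varphi_n$. All other terms involve only indices below $n$, so they are nonnegative by induction on $n$. The maximum principle for bounded solutions gives $\varphi_n\ge0$. ∎

### 3.3 Self-consistency and the loss of retrieval

Given a probe and $U\in C^2(\mathbb R^\ell)$, define the tilted partition function and statistical pressure by
$$\mathcal Z(U)=\sum_\sigma e^{-\beta\mathcal H(\sigma)+NU(u(\sigma))},\qquad \mathcal A_N(U)=\frac1N\mathbb E\log\mathcal Z(U).$$
We show in Appendix B.1 that $N^{-1}\log\mathcal Z(U)$ deviates from its mean by a fixed amount only with exponentially small probability.

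Let $\mathcal F$ be the class of even $C^2$ functions $\Phi$ such that $|\Phi'|\le1$, $0\le\Phi''\le1$, and $\Phi''$ is $1$-Lipschitz and positive definite. The next statement, proved in Appendices B.1–B.3, replaces the low-storage self-consistency equations.

**Proposition 1.** *Let $0<\theta<\min(1,\sqrt\alpha)$, let $U,W\in C^2(\mathbb R^\ell)$, and let $L>k$. There are $\bar n\in\mathbb R^{LD}$, $\bar u\in\mathbb R^\ell$ and $\Phi\in\mathcal F$ with the following properties. With $h=\beta\sum_{\mu\le L}\bar n_\mu\cdot X^\mu+\nabla U(\bar u)\cdot w$,*
$$\bar n_\mu=\mathbb E[X^\mu\Phi'(h)],\qquad \bar u=\mathbb E[w\Phi'(h)],\qquad \beta\,\mathbb E\Phi''(h)\le\frac1{1+\theta}. \tag{4}$$
*Moreover, with $C$ independent of $L$,*
$$\liminf_N\,[\mathcal A_N(W)-\mathcal A_N(U)]\ge W(\bar u)-U(\bar u)-\frac C{\sqrt{L-k}}. \tag{5}$$

The inequality in (4) bounds the susceptibility of the network. Positive definiteness lets us compare the response to the archetypes with that susceptibility, one frequency at a time.

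**Proposition 2.** *Suppose that, for some $0\le\gamma<\min(1,\sqrt\alpha)$,*
$$-t\cdot\nabla\phi(t)\le(1+\gamma)|t|^2\phi(t)\qquad\text{for all }t\in\mathbb R^D. \tag{6}$$
*Then for every $\beta$ there is no retrieval at equilibrium and no retrieval well. The probabilities in Definition 3 are exponentially small in $N$.*

*Proof.* By (6), $\phi(t)e^{(1+\gamma)|t|^2/2}$ is nondecreasing along rays, so $\phi>0$. Apply Proposition 1 with $\theta>\gamma$. Write $x=\beta\bar n$, $y=\nabla U(\bar u)$ and $S=\sum_\mu x_\mu\cdot X^\mu$.

The characteristic function of $S$ is $\prod_\mu\phi(tx_\mu)$. Taking its logarithmic derivative and using (6) gives
$$\mathbb E\frac{S\sin tS}{t}\le(1+\gamma)|x|^2\,\mathbb E\cos tS.$$
By Bochner's theorem, $\Phi''$ is a positive mixture of cosines. Integrating over this mixture,
$$\mathbb E[S\Phi'(S)]\le(1+\gamma)|x|^2\,\mathbb E\Phi''(S).$$
By (4), $|x|^2/\beta=\mathbb E[S\Phi'(h)]\le|x|$, so $|x|\le\beta$. Since $|h-S|\le|y|$, we obtain
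$$\frac{|x|^2}\beta\le(1+\gamma)|x|^2\Big(\frac1{\beta(1+\theta)}+|y|\Big)+|x||y|.$$
Therefore $\frac{\theta-\gamma}{1+\theta}|x|\le\beta(1+2\beta)|y|$. It follows that $|\bar u|\le\mathbb E|h|\le C_0|y|$, with $C_0$ independent of $L$ and $U$. Letting $L\to\infty$ in (5),
$$\liminf_N\,[\mathcal A_N(W)-\mathcal A_N(U)]\ge\inf\big\{W(u)-U(u):|u|\le C_0|\nabla U(u)|\big\}. \tag{7}$$

*Equilibrium.* Take a scalar probe, $U(u)=yu$ and $W=0$. Then (7) gives $\limsup_N N^{-1}\mathbb E\log\langle e^{Nyu}\rangle\le C_0y^2$. Choose $y=\pm\delta/(2C_0)$. Concentration and Markov's inequality show that $\mathbb E\mathcal P(|u|\ge\delta)$ is exponentially small. Apply this to $m_1$ and to the rescaled coordinates of $n_1$, then take a union bound over the $K$ archetypes.

*Wells.* Shrinking $\delta$ enlarges the event (2), so we may assume $\delta<\operatorname{dist}(0,A)$. Write $A^\delta$ for the $\delta$-neighborhood of $A$. Choose a smooth $U$ with values in $[-B,0]$, equal to $0$ on $A^{2\delta/3}$ and to $-B$ outside $A^\delta$. Let $W=U-B\varphi$, where $0\le\varphi\le1$ is smooth, equals $1$ on $A$, and vanishes outside $A^{\delta/3}$.

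On $A^{\delta/3}$ we have $u\ne0$ and $\nabla U=0$. So no point of $A^{\delta/3}$ enters the infimum in (7), and that infimum is zero.

Except with exponentially small probability, $\mathcal Z(0)\le e^{CN}$. Take $B=C+c$. On the event (2), the set $\{u\in A\}$ is nonempty, so its Boltzmann weight is at least $1$. Hence $\mathcal Z(W)\le2e^{-cN}\mathcal Z(U)$. By (7) and concentration, this has exponentially small probability. ∎

It remains to check (6). Put $\mathcal D(t)=\phi(t)+t\cdot\nabla\phi(t)/|t|^2$, so that (6) reads $\mathcal D\ge-\gamma\phi$. The following is proved in Appendix A.

**Proposition 3.** *For regular training there is $c_1>0$, independent of $d$, such that*
$$\mathcal D(t)\ge c_1\min(|t|^4,1)-2\max(\varepsilon,0)\min(|t|^2,1). \tag{8}$$
*For every training, $\mathcal D\ge0$ when $d\ge2/3$.*

*Proof of Theorem 1(b) and (c).* Whenever $\mathcal D\ge0$, Proposition 2 applies with $\gamma=0$ at every $\alpha>0$. This proves (c) and the first part of (b).

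Now let $0<\varepsilon\le c_1/2$. For $|t|\le1$ we have $\phi\ge1/2$, and (8) gives $\mathcal D\ge-\varepsilon^2/c_1$. For $|t|\ge1$ we have $\mathcal D\ge0$. There $\phi e^{|t|^2/2}$ is nondecreasing along rays, so $\phi$ stays positive. Thus (6) holds with $\gamma=2\varepsilon^2/c_1$. If $\gamma<1$, Proposition 2 gives $\alpha_c\le\gamma^2$. ∎

### 3.4 Below the threshold: the parallel state

In this section $\beta>1$, $\alpha\le1$ and $d\le2/3$. Constants do not depend on $\alpha$ or $d$. For $x\in\mathbb R^{KD}$ write $x\cdot X=\sum_\mu x_\mu\cdot X^\mu$, and define
$$f(x)=\mathbb E\log\cosh(x\cdot X)-\frac{|x|^2}{2\beta},\qquad f_0(v)=\mathbb E\log\cosh(\sqrt vZ)-\frac v{2\beta},$$
$$\bar m_\mu(x)=\mathbb E[\xi^\mu\tanh(x\cdot X)],\qquad \bar n_\mu(x)=\mathbb E[X^\mu\tanh(x\cdot X)].$$

**Lemma 1.** *There are constants $R,C$ such that, typically, $x=\beta n(\sigma)$ satisfies $|x|\le R$ and*
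$$\sup f-f(x)+|m(\sigma)-\bar m(x)|^2+|n(\sigma)-\bar n(x)|^2\le C\sqrt\alpha.$$

The proof is in Appendix B.4. To study $f$ we use a Fourier representation, as in Haagerup's work on the Khintchine inequality [11]. With $\Pi(dt)=dt/(t\sinh(\pi t/2))$, we have $\log\cosh h=\int_0^\infty(1-\cos th)\,\Pi(dt)$. Hence $f_0''<0$, the maximum of $f_0$ is $f_*=f_0(\bar v)$, and
$$f(x)=f_0(|x|^2)+\int_0^\infty\Big[e^{-t^2|x|^2/2}-\prod_\mu\phi(tx_\mu)\Big]\Pi(dt). \tag{9}$$
Since $|\phi(t)-e^{-t\cdot\Sigma t/2}|\le C|t|^4$ and $\Sigma\le I$,
$$f(x)\le f_*+C\sum_\mu|x_\mu|^4. \tag{10}$$

The fourth cumulant of $e\cdot X$ is $-3\varepsilon/p$. So, for $|t|\le1$,
$$\log\phi(te)=-\frac{t^2}2-\frac{\varepsilon t^4}{8p}+\lambda_6(d)\,t^6+O(t^8). \tag{11}$$
Here $\lambda_6$ is smooth in $d$, and $720\lambda_6(d_*)=15-\mathbb E(Y^{\rm sup})^6/p_*^2$.

Let $x^{(j)}$ have $j$ blocks equal to $\sqrt{\bar v/j}\,e$ and all other blocks zero. Insert (11) in (9) for $t\le j^{1/8}$, and use the exponential tail of $\Pi$ for larger $t$. For large $j$ this gives
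$$f(x^{(j)})=f_*+\frac{\varepsilon\bar v^2I_4}{8pj}-\frac{\lambda_6(d)\bar v^3I_6}{j^2}+O\Big(\frac{\varepsilon^2}{j^2}+\frac1{j^3}\Big). \tag{12}$$

*Proof of Theorem 1(a).* Take $j=\lceil C'/\varepsilon\rceil$ in (12), with $C'$ large. This gives $\sup f\ge f_*+c\varepsilon^2$. If $\alpha/\varepsilon^4$ is small, Lemma 1 and (10) show that typically $\max_\mu|n_\mu|\ge c'\varepsilon$.

To pass to the archetypes, condition on everything except $Y^\mu$. By (1), the Cauchy–Schwarz inequality and the Lipschitz property of $\tanh$,
$$\Big|\bar n_\mu(x)-\frac{\bar m_\mu(x)\,e}{\sqrt{p(1+\rho)}}\Big|=\frac1{\sqrt p}\Big|\mathbb E\big[\xi^\mu(Y^\mu-\mathbb EY)\tanh(x\cdot X)\big]\Big|\le\frac{\rho\,|x_\mu|}{1+\rho}.$$
We have $x_\mu=\beta n_\mu$ and $\beta\rho<1+\rho$. So Lemma 1 yields $|m_\mu|\ge c|n_\mu|-C\alpha^{1/4}$, which proves the claim. ∎

*Proof of Theorem 2.* For small $\varepsilon\ge0$ we have seen that $\phi>0$. Set $\lambda(t)=\log\phi(t)+|t|^2/2$, so that $t\cdot\nabla\lambda=|t|^2\mathcal D/\phi$. Integrating (8) along rays gives
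$$\frac{c_1}6\min(|t|^6,1)-\varepsilon\min(|t|^4,1)\le\lambda(t)\le\frac{|t|^2}2. \tag{13}$$
At $\varepsilon=0$ this shows that $\lambda_6(d_*)>0$, so $0<s_*<\infty$.

Let $t_\perp$ be the component of $t$ orthogonal to $e$. By permutation symmetry of the examples, $\nabla\lambda$ is parallel to $e$ on the line $\mathbb Re$. The Hessian of $\lambda$ is $I-\Sigma+O(|t|^2)$. With (11), this gives
$$\lambda(t)=\frac{|t_\perp|^2}{2(1+\rho)}-\frac{\varepsilon|t|^4}{8p_*}+\lambda_6(d_*)|t|^6+O\big(|t|^2|t_\perp|^2+\varepsilon^2|t|^4+|t|^8\big) \tag{14}$$
for $|t|\le1$. By (13), the same estimate holds for $|t|>1$.

Let $v=|x|^2\le R^2$. Using $e^a\ge1+a$ in (9),
$$f(x)\le f_0(v)+\sum_\mu G(x_\mu),\qquad G(y)=-\int_0^\infty e^{-vt^2/2}\lambda(ty)\,\Pi(dt).$$
Put $A=I_4/(8p_*)$, $B=\lambda_6(d_*)I_6$ and $g_*=A^2/(4B)$. Then $s_*=A/(2B)$. For $|y|\le R$, write $s=|y|^2/\varepsilon$.

By (13), $G(y)\le C\varepsilon|y|^4-c|y|^6$, so $G(y)\le0$ when $s\ge C/c$. When $s\le C/c$ and $\varepsilon$ is small, (14) gives
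$$G(y)\le\varepsilon^2|y|^2\big[g_*-B(s-s_*)^2+C(\varepsilon+|v-\bar v|)\big]-c|y_\perp|^2.$$
Define $\Delta_\mu=\min\{1,\min_\pm|x_\mu/\sqrt\varepsilon\pm\sqrt{s_*}\,e|\}$. In both ranges of $s$,
$$G(x_\mu)\le\varepsilon^2|x_\mu|^2\big[g_*-c\Delta_\mu^2+C(\varepsilon+|v-\bar v|)\big].$$
Since $f_0(v)\le f_*-c(v-\bar v)^2$, summing over $\mu$ gives
$$f(x)\le f_*+g_*\bar v\varepsilon^2+C\varepsilon^3-c(v-\bar v)^2-c\varepsilon^2\sum_\mu|x_\mu|^2\Delta_\mu^2.$$

On the other hand, (12) with $j=\lceil\bar v/(s_*\varepsilon)\rceil$ gives $\sup f\ge f_*+g_*\bar v\varepsilon^2-C\varepsilon^3$. By Lemma 1, a typical $x=\beta n(\sigma)$ therefore satisfies
$$(v-\bar v)^2\le C\varepsilon^2\delta,\qquad \sum_\mu|x_\mu|^2\Delta_\mu^2\le C\delta.$$
Let $\mathcal K=\{\mu:\Delta_\mu\le\delta^{1/4}\}$. Then $\sum_{\mu\notin\mathcal K}|x_\mu|^2\le C\delta^{1/2}$, and the formula for $|\mathcal K|$ follows.

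Finally, expand $\tanh(x\cdot X)$ to first order in $x_\mu$. By (1),
$$\bar m_\mu(x)=\sqrt{p/(1+\rho)}\;e\cdot\bar n_\mu(x)+O(|x_\mu|^2).$$
Lemma 1 transfers this relation to $m(\sigma)$ and $n(\sigma)$, with total squared error $O(\varepsilon^2\delta)$. The two remaining claims follow. ∎

**Remark 2 (the teacher).** For $\rho\le1/100$ the two protocols have the same threshold. On poor data they do not. Fix an even $M$ and $2/(3M)<d<2/3$, and let $r\to0$. Then $d_*\to2/(3M)$, so the supervised capacity is eventually zero.

Without a teacher, the first coordinate of $X$ tends in law to $\xi/\sqrt p$. Use the trial vector of (12) for plain storage in that coordinate. By continuity, $\sup f>f_*$ for small $r$. Lemma 1 and (10) then give a positive unsupervised capacity, with macroscopic overlaps on examples.

## 4 Conclusions

At extensive load, dilution trades capacity for parallelism. As $d$ increases to $d_*$, the number of archetypes retrieved together grows like $(d_*-d)^{-1}$. Each amplitude shrinks like $(d_*-d)^{1/2}$, and the capacity falls like $(d_*-d)^4$. At $d_*$ retrieval ends. Beyond $d=2/3$, neither more examples nor a teacher can restore it.

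Proposition 2 uses the data only through their boundedness, symmetry, covariance and characteristic function. It can therefore be tried on other Hebbian rules.

Two questions remain open. We have not determined the constant in front of $(d_*-d)^4$. For training that is not regular, we have only shown that the capacity is positive below $d_*$ and zero from $2/3$ on.

## Appendix A. On the characteristic function of the data-set

We prove Proposition 3. Put
$$a(t)=\frac{\mathbb E[(t\cdot Y)\sin(t\cdot Y)]}{|t|^2},\qquad b(t)=1-\mathbb E\cos(t\cdot Y),\qquad J=1-a-p_*b.$$
Then $\mathcal D(t)=(1-a-pb)(t/\sqrt p)=(J-\varepsilon b)(t/\sqrt p)$. If $\varepsilon>0$, then $p\ge1/3$, so $b(t/\sqrt p)\le2\min(|t|^2,1)$. Hence (8) follows from
$$J(t)\ge c_1\min(|t|^4,1). \tag{15}$$

### A.1 Low entropy, either protocol

Write $t=\tau\hat t$ with $|\hat t|=1$. Let $y=\hat t\cdot Y$ and $\mu_j=\mathbb Ey^j$. By (3), $\rho\le1/100$ implies $1/3\le p_*\le0.35$.

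For any $q>0$, the Cauchy–Schwarz and Jensen inequalities give
$$1-a-qb=1-q-\mathbb E\Big[\frac y\tau\sin\tau y-q\cos\tau y\Big]\ge1-q-\sqrt{q^2+\tau^{-2}}. \tag{16}$$
With $q=p_*$, this shows that $J\ge0.004$ for $\tau^2\ge3.4$.

For smaller $\tau$ we use moments. Let $\Delta=1-\mu_2=(1-(\hat t\cdot e)^2)/(1+\rho)$. Since $\mathbb E[y\mid Y^{\rm sup}]=(\hat t\cdot e)Y^{\rm sup}$,
$$\mu_4\ge3p_*(\hat t\cdot e)^4\ge3p_*\big(1-2(1+\rho)\Delta\big).$$
The first six moments of $\chi$ are nonnegative and at most those of $\mathcal N(r,1-r^2)$. A multinomial expansion, together with $\sum_a|\hat t_a|\le\sqrt M$, gives $\mu_6\le\mathbb E(1+\sqrt\rho Z)^6\le1.16$. The supervised case is the direction $\hat t=e$.

Now use the inequalities
$$\frac{\sin x}x\le1-\frac{x^2}6+\frac{x^4}{120},\qquad 1-\cos x\le\frac{x^2}2-\frac{x^4}{24}+\frac{x^6}{720}.$$
They yield
$$J\ge\Delta\Big[1-\frac{p_*(1+2\rho)}2\tau^2-\frac{p_*^2(1+\rho)}4\tau^4\Big]+\frac{\tau^4}{720}\Big[90p_*^2-1.16\,(6+p_*\tau^2)\Big].$$
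For $\tau^2\le3.4$, the first bracket is positive and the second exceeds $1$. This proves (15).

### A.2 Supervised training, even $M$

Let $S=\sum_a\chi^a$ and $V=\mathbb ES^2$. Rescale the argument of $a$, $b$ and $J$ by $\sqrt V$. Then $b=1-\psi$ and $a=-\psi'/(Vt)$, where
$$\psi(t)=\mathbb E\cos tS=\operatorname{Re}\zeta(t)^M,\qquad \zeta(t)=\cos t+ir\sin t.$$

The trigonometric polynomial $\psi$ has degree $M$ and $2M$ distinct real zeros per period. By Rolle's theorem, all zeros of $\psi'$ are real and simple. We exploit this through a product formula, as in Newman's Lee–Yang inequalities [12].

Let $t_1<t_2<\dots$ be the positive zeros of $\psi'$. Put $s=Vt^2/2$ and $s_j=Vt_j^2/2$. As a function of $s$, $a$ is entire of order $1/2$, and $a=1-p_*s+O(s^2)$. Hence
$$a=\prod_{j\ge1}(1-s/s_j),\qquad \sum_j\frac1{s_j}=p_*.$$
Let $P(s)=\prod_{j\ge2}(1-s/s_j)$. It is positive, decreasing and log-concave on $[0,s_2)$. Write $P(s_1)=e^{-\lambda}$. Since $P(s_1)=\psi''(t_1)/(2V)\le1/2$, we have $\lambda\ge\log2$.

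*The interval $[0,t_1]$.* Since $db/ds=a$,
$$\frac{dJ}{ds}=a\sum_j\Big(\frac1{s_j-s}-\frac1{s_j}\Big)\ge\frac{sP(s)}{s_1^2}.$$
Thus $J\ge ct^4$ on this interval. By log-concavity and Jensen's inequality,
$$J(t_1)\ge\int_0^1xe^{-\lambda x}dx\ge\tfrac12e^{-2\lambda/3}. \tag{17}$$

*The interval $[t_1,\pi/2]$.* For $M=2$ we have $t_1=\pi/2$, so assume $M\ge4$. Direct differentiation gives $a=E(t)\sin\Theta(t)$, with
$$E=\frac{M|\zeta|^{M-1}\sqrt{r^2+(1-r^2)\sin^2t}}{Vt},\qquad \Theta=(M-1)\arg\zeta+\arg(r\cos t+i\sin t).$$
On $(0,\pi/2]$, $E$ decreases and $\Theta$ increases from $0$ to $M\pi/2$. So the maximum of $|a|$ on $[t_1,\pi/2]$ is attained in $[t_1,t_2]$. On that interval, with $x=s/s_1$, log-concavity gives
$$|a|\le(x-1)e^{-\lambda x}\le e^{-\lambda-1}/\lambda. \tag{18}$$

Next, $\psi=|\zeta|^M\cos(M\arg\zeta)$, and $|\zeta|$ is nonincreasing on $[0,\pi/2]$. So $\psi$ attains its minimum at a critical point with $M\arg\zeta\le\pi$. At such a point $\Theta<2\pi$, so the point is $t_1$. Thus $b\le b(t_1)$.

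For $\lambda\ge\log2$ we have $\lambda e^{1+\lambda/3}>2$, so the bound (17) exceeds the bound (18). Therefore $1-|a|-p_*b>0$ on $[t_1,\pi/2]$. Together with the first interval, this gives $1-|a|-p_*b\ge ct^4$ on $[0,\pi/2]$.

*The range $t>\pi/2$.* As $M$ is even, $\psi$ is $\pi$-periodic. With $t_0=\operatorname{dist}(t,\pi\mathbb Z)$,
$$J(t)\ge1-p_*b(t_0)-\frac{2t_0}\pi|a(t_0)|.$$
The right side is continuous and strictly positive for $t_0\in[0,\pi/2]$. This completes the proof of (15).

### A.3 Arbitrary training, $d\ge2/3$

It suffices to show that $1-a-b/3\ge0$. In the notation of A.1, this follows from (16) when $\tau^2\ge3$.

Let $\tau^2<3$. View $x\sin x$ and $1-\cos x$ as functions of $x^2$. Each is concave for $|x|\le\pi$. Its tangent at $x^2=\tau^2$ has nonnegative intercept and slope at least $1/5$.

These tangents are upper bounds for all $x$. Indeed, $1-\cos x$ is maximal at $\pi$. Also $x\sin x\le0$ on $[\pi,2\pi]$, and $x\sin x\le x^2/5$ beyond $2\pi$.

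Taking $x=\tau y$ and using $\mathbb Ey^2\le1$, we get $a\le(\sin\tau)/\tau$ and $b\le1-\cos\tau$. The claim is thus reduced to $r=1$, which A.1 covers. ∎

## Appendix B. Proofs

We use standard facts on sub-Gaussian matrices, symmetrization, contraction and concentration from [15, 16].

### B.1 Concentration and the Gaussian bulk

This reduction follows [9, 10]. We give the argument because we need vector-valued entries and the tilt $U$.

Let $X_i=(X_i^\mu)_\mu$, and let $\mathbf X$ be the matrix with these rows. Some blocks with $\mu>k$ may be replaced by independent $\mathcal N(0,\Sigma)$ vectors. In every case $\mathbb E\cosh(X_i\cdot z)\le e^{C|z|^2}$, and $\mathbb P(\|\mathbf X\|>s\sqrt N)\le e^{-cs^2N}$ for large $s$.

With $\pi=\mathcal N(0,\frac\beta NI)$, put
$$\mathcal Z(U;B)=\sum_\sigma\int_B\exp\Big(\sum_i\sigma_iX_i\cdot z+NU(u(\sigma))\Big)\pi(dz).$$
Then $\mathcal Z(U)=\mathcal Z(U;\mathbb R^{KD})$. Given $\sigma$, the variable $z$ has law $\mathcal N(\beta n,\frac\beta NI)$. So, for a ball $B_R$ of large fixed radius, $\mathcal Z(U;B_R)\ge\mathcal Z(U)/2$ except with exponentially small probability. Both logarithms are always $O(N+\|\mathbf X\|^2)$. Hence restricting $z$ to $B_R$ changes the pressure by $O(1/N)$.

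Let $B\subset B_R$ have positive measure, and let $\mathcal Z^{(i)}$ be the partition function with site $i$ deleted. Then $\mathcal Z(U;B)/\mathcal Z^{(i)}$ is within constant factors of $\langle\cosh(X_i\cdot z)\rangle^{(i)}$. This quantity is at least $1$ and has bounded expectation given the other sites.

The martingale differences of $\log\mathcal Z(U;B)$ over sites thus have bounded conditional exponential moments. Bernstein's inequality gives
$$\mathbb P\big(|\log\mathcal Z(U;B)-\mathbb E\log\mathcal Z(U;B)|\ge Nt\big)\le2e^{-cN\min(t,t^2)}. \tag{19}$$
This proves the concentration used in Sec. 3.3.

Let $\mathcal A_{N,L}(U)$ be the pressure when all blocks with $\mu>L$ are Gaussian.

**Lemma 2.** *$\limsup_N|\mathcal A_N(U)-\mathcal A_{N,L}(U)|\le C/\sqrt{L-k}$, with $C$ independent of $L$.*

*Proof.* Let $\delta=R/\sqrt{L-k}$ and $B^L=\{z\in B_R:|z_\mu|\le\delta\text{ for all }\mu>L\}$.

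Any $z\in B_R$ has at most $L-k$ blocks of norm larger than $\delta$. So $B_R$ is covered by at most $K^L$ images of $B^L$ under permutations of the indices $\mu>k$. In the original model their partition functions have the same law. By (19), replacing $B_R$ with $B^L$ changes the pressure by $o(1)$.

In the model with Gaussian bulk, the averaged law of $z$ is invariant under rotations of the index $\mu>L$. Hence $\mathbb E\langle\mathbf 1_{z\notin B^L}\rangle\to0$, and (19) gives the same conclusion.

We now interpolate on $B^L$. Make each block $X_i^\mu$ with $\mu>L$ Gaussian with probability $t$, independently. The $t$-derivative of $\mathbb E\log\mathcal Z$ is the sum over $(i,\mu)$ of the effect of replacing one block.

Expand $\log\mathcal Z$ to second order in the value $x$ of that block, around $x=0$. The two laws have the same first two moments. The remainder is at most $C\delta|x|^3e^{2R|x|}\langle|z_\mu|^2\rangle_{0}$, where the subscript gives the value of the block. Also $\langle|z_\mu|^2\rangle_x\ge e^{-2R|x|}\langle|z_\mu|^2\rangle_0$.

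So each term is at most $C\delta\,\mathbb E\langle|z_\mu|^2\rangle$ in absolute value, with the same interpolating measure for all terms. Their sum is at most $C\delta R^2N$. ∎

### B.2 The bound on the susceptibility

Let $\mathcal A_{N,L}(U;s)$ be the pressure after adding $\sqrt s\sum_ig_i'\sigma_i$ to the exponent, where the $g_i'$ are independent standard Gaussians.

**Lemma 3.** *For $0<\theta<\min(1,\sqrt\alpha)$ and all $s\ge0$,*
$$\mathcal A_{N,L}(U;s)\le\mathcal A_{N,L}(U)+\frac s{2\beta(1+\theta)}+O(N^{-1/4}).$$

*Proof.* We have
$$\sqrt s\,g'\cdot\sigma\le\frac{\beta(1+\theta)}{2N}(g'\cdot\sigma)^2+\frac{Ns}{2\beta(1+\theta)}.$$
It therefore suffices to show that one extra Gaussian pattern of weight $1+\theta$ changes the pressure by $O(N^{-1/4})$. The idea is that a weak covariance spike cannot be detected [13].

Let $\Xi$ be the $N\times P$ standard Gaussian matrix, with $P=K-L+1$, whose columns are $g'$ and $(e\cdot X_i^\mu)_i$ for $\mu>L$. Condition on the remaining disorder, which is independent of $\Xi$. Let $F(\Xi)=N^{-1}\log\mathcal Z$, where all columns of $\Xi$ have weight one.

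The function $F$ depends only on $\Xi\Xi^{\mathsf T}$, and $|\nabla F|\le\beta\|\Xi\|/N$. The Gaussian Poincaré inequality gives $\operatorname{Var}F=O(1/N)$.

By rotation invariance, giving one column the weight $1+\theta$ has the same effect on the law of $F$ as drawing the rows from $\mathcal N(0,I+\theta vv^{\mathsf T})$, with $v$ a uniform unit vector. Let $\Lambda$ be the likelihood ratio of this mixture to the standard law. Let $q$ be the scalar product of two independent copies of $v$. Gaussian integration gives
$$\mathbb E\Lambda^2=\mathbb E(1-\theta^2q^2)^{-N/2}\le\mathbb E(1-q^2)^{-\theta^2N/2}\le C\sqrt P.$$
For the last step, the density of $q$ is at most $C\sqrt P(1-q^2)^{(P-3)/2}$, and $\theta^2N\le P-3$ for large $N$. By Cauchy–Schwarz, the extra weight changes $\mathbb EF$ by $O(N^{-1/4})$.

Finally, by Jensen's inequality and symmetry among columns, deleting $g'$ lowers $\mathbb E\log\mathcal Z$ by at most
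$$\frac\beta{2N}\mathbb E\langle(g'\cdot\sigma)^2\rangle\le\frac{\beta\,\mathbb E\|\Xi\|^2}{2P}=O(1).\qquad∎$$

### B.3 Proof of Proposition 1

We use two results from Panchenko's book [14, Chapters 1 and 2]. A *cascade array* has constant diagonal $\bar q$ and off-diagonal entries $q_{a^l\wedge a^{l'}}$. Here the $a^l$ are leaves sampled from a Ruelle probability cascade with parameters $0<\zeta_1<\dots<\zeta_J<1$. The symbol $\wedge$ denotes the depth of the last common ancestor, and $0\le q_0\le\dots\le q_J\le\bar q$.

**(P1)** Let $Q=(Q_{ll'})_{l,l'\ge1}$ be a weakly exchangeable positive semidefinite array with constant diagonal. Suppose it satisfies the Ghirlanda–Guerra identities: for all $n\ge2$, $j\ge1$ and bounded $F$ depending on the first $n$ replicas,
$$n\,\mathbb E[FQ_{1,n+1}^j]=\mathbb EF\;\mathbb EQ_{12}^j+\sum_{l=2}^n\mathbb E[FQ_{1l}^j].$$
Then $Q$ is a limit in law of cascade arrays with the same diagonal. This combines the Dovbysh–Sudakov representation, Panchenko's ultrametricity theorem and Talagrand's positivity principle.

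**(P2)** Given $Q$, let $(G_l)$ be centered Gaussian with covariance $Q$, and put
$$\Phi_Q(h)=\lim_n\mathbb E\log\frac1n\sum_{l\le n}\cosh(h+G_l).$$
For a cascade array, the cascade recursion gives
$$\Phi_Q=\mathsf T_{0,q_0}\mathsf T_{\zeta_1,q_1-q_0}\cdots\mathsf T_{\zeta_J,q_J-q_{J-1}}\mathsf T_{1,\bar q-q_J}\log\cosh.$$

The summands defining $\Phi_Q$ are conditionally i.i.d. and at least $1$. Their second moments are bounded when the diagonal is bounded. The limit is thus reached at a uniform rate $O(n^{-1/2})$, so $\Phi_Q(h)$ is continuous in the law of $Q$.

*Step 1: perturbation.* By Lemma 2 it suffices to treat $\mathcal A_{N,L}$. Pass to a subsequence realizing $\liminf_N[\mathcal A_{N,L}(W)-\mathcal A_{N,L}(U)]$. Set
$$\tilde w_i=(X_i^1,\dots,X_i^L,w_i),\qquad v=\frac1N\sum_i\tilde w_i\sigma_i,\qquad V(n,u)=\frac\beta2|n|^2+U(u).$$

Linearize only the Gaussian archetypes. This uses standard Gaussian vectors $g_i$ and a hidden variable $z$ with prior $\mathcal N(0,\frac\beta NI\otimes\Sigma)$. As in B.1, restrict $z$ to a fixed ball, at a cost $O(1/N)$.

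Let $H_j$ be independent centered Gaussian fields on the unit sphere with covariance $(\hat z\cdot\hat z')^j$. With $a_N=N^{3/4}$, consider the exponent
$$NV(v)+\sum_i\sigma_i(g_i\cdot z+\sqrt s\,g_i')+a_N(y\cdot v+y_0|z|)+\sqrt{a_N}\sum_{j\ge1}2^{-j}y_j'H_j(z/|z|).$$
Take $s$ uniform in $[0,N^{-1/8}]$. Take $y_0$, the $y_j'$ and the coordinates of $y$ independent and uniform in $[1,2]$. The last two terms of the exponent change the pressure by $O(N^{-1/4})$.

By Gaussian integration by parts and symmetry among sites, the $s$-derivative of the pressure is $\kappa_N/2$, where $\kappa_N=1-\mathbb E\langle\sigma_N\rangle^2\ge0$. Lemma 3 therefore shows that the average of $\kappa_N$ over the parameters is at most $1/(\beta(1+\theta))+O(N^{-1/8})$.

*Step 2: choice of parameters.* Let $\langle\cdot\rangle'$ and $v'$ be obtained by deleting all terms containing $\sigma_N$. Let $\varphi$ be the logarithm of the corresponding partition function, as a function of one $y$-parameter in $[0,3]$. Let $O$ be the observable which that parameter multiplies.

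The function $\varphi$ is convex, and $|\mathbb E\varphi'|\le Ca_N$. Its variance is $O(N)$, by the argument for (19) and the Poincaré inequality for the $H_j$. Integrating $\mathbb E\varphi''$ gives
$$\int_1^2\mathbb E\big\langle(O-\langle O\rangle')^2\big\rangle'\le Ca_N.$$
Bounding $\varphi'$ by difference quotients of step $\delta$ gives
$$\int_1^2\mathbb E|\varphi'-\mathbb E\varphi'|\le C\big(\delta a_N+\sqrt N/\delta\big).$$
Take $\delta=N^{-1/8}$. Then each error $a_N^{-1}\mathbb E\langle|O-\mathbb E\langle O\rangle'|\rangle'$ tends to zero on average.

Truncate these countably many errors at $1$ and combine them, with positive summable weights, into one error $E_N$. Its average $\bar E_N$ tends to zero. Choose deterministic parameters at which $\kappa_N+E_N/\sqrt{\bar E_N}$ is at most its own average. For this choice all the errors tend to zero, and
$$\limsup_N\beta\kappa_N\le\frac1{1+\theta}. \tag{20}$$

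Along a further subsequence, $v'$ and $|z|$ converge in probability under $\mathbb E\langle\cdot\rangle'$ to constants. Call the first limit $\bar v=(\bar n,\bar u)$. We may also assume that the array $(z^l\cdot z^{l'})$ converges in law to some $Q$.

For bounded $F$ depending on $n$ replicas, the covariance of $F$ and $H_j(z^1/|z^1|)$ is $o(\sqrt{a_N})$. Gaussian integration by parts turns this into the Ghirlanda–Guerra identities for $Q$. So (P1) applies.

*Step 3: the cavity function.* Put $\Phi_N(h)=\mathbb E\log\langle\cosh(h+g_N\cdot z)\rangle'$. For fixed disorder, the logarithm has the form $\log\cosh(h+h_0)+\text{const}$. Hence
$$|\Phi_N'|\le1,\qquad 0\le\Phi_N''\le1,\qquad |\Phi_N'''|\le1.$$
Also $\Phi_N$ is even, by the symmetry of $g_N$. By continuity, $\Phi_N\to\Phi:=\Phi_Q$ pointwise, and hence locally in $C^2$.

By (P1) and (P2), $\Phi$ is also a pointwise limit of functions covered by Theorem 3. These are $1$-Lipschitz, so the convergence is locally uniform. Positive definiteness of the second derivative passes to the limit in the sense of distributions. As $\Phi''$ is continuous, $\Phi\in\mathcal F$.

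*Step 4: restoring the last neuron.* Let $h=\nabla V(\bar v)\cdot\tilde w_N$. This is the field in Proposition 1, and it is independent of $g_N$ and of the cavity system. The terms deleted in Step 2 sum to
$$\sigma_N(h+g_N\cdot z+r_N)+O(1/N),\qquad |r_N|\le C\big(|v'-\bar v|+\sqrt s\,|g_N'|+N^{-1/4}\big).$$

Express the averages of the full system as ratios of $\langle\cdot\rangle'$-averages. The denominators are bounded below, because summing over $\sigma_N$ produces a hyperbolic cosine. Dropping $r_N$ changes numerators and denominators by $o(1)$ in $L^1$. Therefore $v\to\bar v$ in probability under $\mathbb E\langle\cdot\rangle$, and
$$\langle\sigma_N\rangle=\frac{\langle\sinh(h+g_N\cdot z)\rangle'}{\langle\cosh(h+g_N\cdot z)\rangle'}+o(1)\quad\text{in }L^1.$$
Symmetry among sites now gives
$$\bar v=\lim_N\mathbb E[\tilde w_N\langle\sigma_N\rangle]=\mathbb E[\tilde w\,\Phi'(h)],\qquad \lim_N\kappa_N=\mathbb E\Phi''(h).$$
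With (20), this proves (4).

By Jensen's inequality, replacing $U$ with $W$ changes the perturbed pressure by at least $\mathbb E\langle W(u)-U(u)\rangle$. This tends to $W(\bar u)-U(\bar u)$. The perturbations affect each pressure by $o(1)$, so Lemma 2 gives (5). ∎

### B.4 Proof of Lemma 1

Let $\Omega_i=(\xi_i^\mu,X_i^\mu)_{\mu\le K}$. Put $q(\sigma)=N^{-1}\sum_i\Omega_i\sigma_i=(m,n)$ and $\bar q=(\bar m,\bar n)$. Since $\mathbb E(y\cdot\Omega)^2\le2|y|^2$, the map $\bar q$ is bounded and Lipschitz, uniformly in $K$. With probability tending to one, all the vectors $q(\sigma)$ lie in a ball of fixed radius.

For any fixed $R_1$, with probability tending to one,
$$\sup_{|y|\le R_1}\Big[\frac1N\sum_i\log\cosh(y\cdot\Omega_i)-\mathbb E\log\cosh(y\cdot\Omega)\Big]\le C\sqrt\alpha. \tag{21}$$
Indeed, symmetrization and contraction bound the mean of the supremum by $C\sqrt{K/N}$. The supremum is a convex, $R_1/\sqrt N$-Lipschitz function of bounded independent blocks, so Talagrand's inequality applies.

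Let $x^*$ maximize $f$; then $|x^*|\le2\beta$. We have $\frac\beta2|n|^2\ge x^*\cdot n-|x^*|^2/(2\beta)$. Summing over $\sigma$ and using Chebyshev's inequality, with probability tending to one,
$$N^{-1}\log\mathcal Z(0)\ge\log2+\sup f-\sqrt\alpha.$$

Cover the ball containing the $q(\sigma)$ by cells of radius $\sqrt\alpha$. At most $(C/\sqrt\alpha)^{K(D+1)}\le e^{C'N\sqrt\alpha}$ cells are needed. For a cell with center $\hat q=(\hat m,\hat n)$, put $x=\beta\hat n$ and $y=(\hat q-\bar q(x))/2$. On this cell,
$$\frac\beta2|n|^2\le x\cdot n-\frac{|x|^2}{2\beta}+y\cdot(q-\hat q)+C\sqrt\alpha.$$
Multiply the right side by $N$, exponentiate, and sum over all $\sigma$. Then apply (21) and the inequality
$$\mathbb E\log\cosh(x\cdot X+y\cdot\Omega)\le\mathbb E\log\cosh(x\cdot X)+y\cdot\bar q(x)+|y|^2.$$
It follows that the Gibbs weight of the cell is at most
$$\exp N\Big(f(x)-\sup f-\tfrac14|\hat q-\bar q(x)|^2+C\sqrt\alpha\Big).$$

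For a large constant $C''$, the cells with $\sup f-f(x)+\frac14|\hat q-\bar q(x)|^2>C''\sqrt\alpha$ therefore have exponentially small total weight. Both $f$ and $\bar q$ are Lipschitz on bounded sets, so the estimate passes from the center of each remaining cell to the configurations in it. ∎

## References

[1] E. Agliari, A. Alessandrelli, A. Barra, F. Ricci-Tersenghi, *Parallel learning by multitasking neural networks*, arXiv:2308.04106.

[2] E. Agliari, A. Barra, A. Galluzzi, F. Guerra, F. Moauro, *Multitasking associative networks*, Phys. Rev. Lett. 109 (2012) 268101.

[3] E. Agliari, A. Annibale, A. Barra, A. C. C. Coolen, D. Tantari, *Immune networks: multitasking capabilities near saturation*, J. Phys. A 46 (2013) 415003.

[4] P. Sollich, D. Tantari, A. Annibale, A. Barra, *Extensive load in multitasking associative networks*, arXiv:1404.3654.

[5] D. J. Amit, H. Gutfreund, H. Sompolinsky, *Spin-glass models of neural networks*, Phys. Rev. A 32 (1985) 1007.

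[6] C. M. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks 1 (1988) 223.

[7] A. Bovier, V. Gayrard, P. Picco, *Gibbs states of the Hopfield model with extensively many patterns*, J. Stat. Phys. 79 (1995) 395.

[8] A. Barra, G. Genovese, P. Sollich, D. Tantari, *Phase diagram of restricted Boltzmann machines and generalized Hopfield networks with arbitrary priors*, Phys. Rev. E 97 (2018) 022310.

[9] A. Barra, F. Durante, *Existence of the thermodynamic limit for the Hopfield model*, arXiv:2610.41938.

[10] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[11] U. Haagerup, *The best constants in the Khintchine inequality*, Studia Math. 70 (1981) 231.

[12] C. M. Newman, *Inequalities for Ising models and field theories which obey the Lee–Yang theorem*, Comm. Math. Phys. 41 (1975) 1.

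[13] A. Onatski, M. J. Moreira, M. Hallin, *Asymptotic power of sphericity tests for high-dimensional data*, Ann. Statist. 41 (2013) 1204.

[14] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[15] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
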